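# The Minimax Regret of Equitable Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A model shared by the users of an AI-enabled Radio Access Network (AI-RAN) has to stay fair while their tasks keep changing. The existing online-within-online guarantee for this problem needs the utilities to be nearly stationary inside every round. This paper removes that requirement and determines the minimax round-average $\alpha$-fairness regret. Consider $K\ge2$ users, $T$ rounds of $m$ slots, and $G$-Lipschitz concave utilities on a high-dimensional ball of diameter $D$. If the fairest models of different rounds are within $D^\star$, and their normalized cumulative utilities are within $\varepsilon$, the minimax regret is of order

$$K\Big[\frac{GD^\star}{\sqrt m}+\min\big\{(GD^\star)^{2/3}\varepsilon^{4/3},\,GD^\star\varepsilon\big\}+\frac{GD}{T}\Big].$$

Perturbations that recur across rounds are therefore free after the first round, and small unpredictable ones cost only the $4/3$ power of their size. One algorithm attains this rate without knowing $D^\star$, $\varepsilon$ or $T$.

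**Index Terms**—AI-RAN, Multi-Task Learning, Fairness, Minimax Regret.

## I. Introduction

**Motivation.** Edge servers can rarely host one learning model per user. Multi-Task Learning (MTL) lets them train and serve a common model, but an update that helps one user may then hurt another. Raptis, Aslan and Iosifidis [1] cast this as an Online-Within-Online (OWO) problem, in which the utilities accumulated over each round should be $\alpha$-fair. Their main theorem bounds the Round-Average Fairness (RAF) regret by

$$\frac{G_\Theta}{\sqrt m}\Big[D^\star+\frac{D^2}{2D^\star}\,\frac{1+\log T}{T}\Big]+O\Big(\frac{1+\log m}{m}\Big),\tag{1}$$

where $G_\Theta$ bounds the weighted gradients.

The proof of (1) produces one more term, which measures how the benchmark's utilities fluctuate inside a round. That term is treated as $o(1)$ under a near-stationarity restriction from [2] and is left out of the display. It cannot be left out in general, because vanishing fairness regret is impossible against an unrestricted adversary [2, Th. 1]. Even under the restriction, its bound can exceed every term of (1). The restriction also excludes ordinary workloads, such as a video task that becomes harder halfway through each session.

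*This paper determines how much perturbations must cost when the learner can use what it saw in earlier rounds.*

**Related Work.** Concave functions of time-averaged rewards were optimized under stochastic inputs in [4]. For non-stationary inputs, the closest result is that of Si Salem, Iosifidis and Neglia [2]. For one round they obtain regret $O(1/\sqrt m+\min\{\mathbb V,\mathbb W\}/m)$, where $\mathbb V,\mathbb W$ are the perturbation severities recalled in Sec. IV. Gradient predictions improve the learning terms but leave a perturbation residual [3], while [5] handles unrestricted adversaries at the price of an approximation factor. Online meta-learning [6]–[8] exploits task similarity for additive losses, where no such residual arises.

Using an earlier period as a plan for the next is an established idea in resource allocation [9]. Stradi et al. [10] compete with benchmarks that follow a given spending plan. Yang, Kumar and Kroer [11] maximize welfare from one historical trace. Their items are independent and are seen before being allocated, and their bound is linear in a Wasserstein shift. Here the utilities are adversarial and revealed after each decision, and only the benchmark's cumulative utilities need to be predictable.

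We borrow several tools. Starting from the previous optimum is discussed in [6]. Priorities given by the gradient at a running average appear in [4]. The stability argument for Follow-the-Regularized-Leader (FTRL) is standard [12]. Our convexifying penalty is inspired by the Bellman function method [13], [14], and Lemma 2 adapts the elementary proof of a Gagliardo–Nirenberg inequality.

**Contributions.** We let the outer loop learn a forecast of the benchmark's utilities along with the initial model. The inner loop then optimizes jointly over the model and the forecast errors that this model would imply. The results are as follows.

*(i)* Theorem 1 bounds the RAF regret for every utility sequence. It keeps the leading constant of (1), replaces $D^2(1+\log T)/(2D^\star)$ by the smaller $D-D^\star$, and gives the perturbation cost explicitly.

*(ii)* Theorem 2 gives the minimax regret jointly in $K,m,T,G,D,D^\star$ and $\varepsilon$, with no logarithmic gap. In particular, the exponents $2/3$ and $4/3$ are optimal.

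*(iii)* We recover the severity bound of [2], improve it polynomially for oscillating inputs, and obtain vanishing regret on sequences of linear severity.

## II. System Model and Problem Statement

**Model.** We use the model of [1]. In slot $i\le m$ of round $t\le T$, the learner deploys $\theta_{ti}$ from a compact convex set $\Theta\subset\mathbb R^d$ of diameter $D$. User $k\le K$ has a concave $G$-Lipschitz utility $u_{tik}:\Theta\to[u_{\min},u_{\max}]$, where $u_{\min}>0$ and $\Delta\doteq u_{\max}-u_{\min}>0$. After the slot, the learner observes $v_{tik}=u_{tik}(\theta_{ti})$ and a supergradient $q_{tik}$ at $\theta_{ti}$ with $\|q_{tik}\|\le G$. All norms are Euclidean.

Fairness is measured by $F_\alpha(u)=\sum_kf(u_k)$, where $f(u)=(u^{1-\alpha}-1)/(1-\alpha)$ for $\alpha\ge0$, $\alpha\ne1$, and $f=\log$ for $\alpha=1$. Put

$$w_-=u_{\max}^{-\alpha},\qquad w_+=u_{\min}^{-\alpha},\qquad \mu=\alpha u_{\max}^{-\alpha-1},\qquad L=\alpha u_{\min}^{-\alpha-1}.$$

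On $[u_{\min},u_{\max}]$, $f$ is $\mu$-strongly concave. Outside this interval we replace it by its tangents at the endpoints. Then $f$ is concave on $\mathbb R$, and $f'$ is $L$-Lipschitz with values in $[w_-,w_+]$. Let $G_\Theta\le Kw_+G$ bound $\|\sum_kw_kq_{tik}\|$ for all $w\in[w_-,w_+]^K$.

**Problem Statement.** The fairest model of round $t$ is $\theta_t^\star\in\arg\max_{\theta\in\Theta}F_\alpha(\frac1m\sum_iu_{ti}(\theta))$, with ties broken by a rule that depends only on $\sum_iu_{ti}$. As in [1], the learner computes it when the round ends. Its utilities are

$$z_{tik}=u_{tik}(\theta_t^\star),\qquad Z_{tik}=\sum_{j=1}^iz_{tjk},\qquad \bar z_{tk}=Z_{tmk}/m .$$

The RAF regret is

$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathrm{Reg}_t,\qquad \mathrm{Reg}_t=F_\alpha(\bar z_t)-F_\alpha\Big(\frac1m\sum_{i=1}^mv_{ti}\Big).$$

We call a sequence *$(D^\star,\varepsilon)$-similar* if, for all $t,t',i,k$,

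$$\|\theta_t^\star-\theta_{t'}^\star\|\le D^\star,\qquad |Z_{tik}-Z_{t'ik}|\le\varepsilon m .\tag{2}$$

The first condition is the task similarity of [1]. The second compares rounds with each other and asks for no stationarity inside a round. Every sequence satisfies it with $\varepsilon=\Delta$.

## III. Forecast-Based Fair Learning Mechanism

We first express the regret through quantities that can be tracked during a round, and then build the two loops on them. The round index is dropped when it is clear, and empty sums are zero.

**Problem Transformation.** Fix a *memory* $n\in\{1,\dots,m\}$ and let $n_i=\max\{i,n\}$ for every integer $i\le m$. After $i$ slots, the learner forecasts the round-average utility of user $k$ by

$$\hat v_{ik}=\bar z_{t-1,k}+\frac1{n_i}\Big(\sum_{j=1}^iv_{tjk}-Z_{t-1,i,k}\Big).\tag{3}$$

With $n=1$, the observed departure from the previous round is extrapolated. With $n=m$, the remaining slots are predicted to repeat that round. Round 1 always uses $n=1$ and $z_{0ik}=u_{\min}$.

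Applied to the benchmark's own utilities, this forecast has error

$$p^\star_{tik}=\bar z_{t-1,k}-\bar z_{tk}+\frac{Z_{tik}-Z_{t-1,i,k}}{n_i}.$$

We summarize the errors by

$$\sigma_{tk}^2=\frac1m\sum_{i=2-n}^m(p^\star_{tik})^2,\qquad \rho_{tk}^2=\frac1m\sum_{i=2-n}^m\sqrt{\frac{n_i}{m}}\,(p^\star_{tik})^2\le\sigma_{tk}^2 .\tag{4}$$

The indices $i\le0$ count the initial error $n-1$ times.

These errors depend on $\theta_t^\star$, so the learner cannot see them during the round. It works with *hypotheses* instead. Given a center $x\in\Theta$ and a radius $R$, let $\mathcal B=\{\theta\in\Theta:\|\theta-x\|\le R\}$ and $r=GR$. A hypothesis after $i$ slots consists of

- a model $\theta\in\mathcal B$;
- its round-average utilities $\ell_k\in[u_{\min},u_{\max}]$;
- its linearization gaps $s_{jk}\in[0,4r]$, for $1\le j\le i$.

These determine its advantage over the learner and its forecast error:

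$$e_{jk}=\langle q_{jk},\theta-\theta_j\rangle-s_{jk},\qquad E_{ik}=\sum_{j=1}^ie_{jk},\qquad p_{ik}=\hat v_{ik}+\frac{E_{ik}}{n_i}-\ell_k .$$

All three are affine in the hypothesis. The running fairness gap is

$$\Gamma_{ik}=n_i\big[f(\ell_k)-f(\ell_k-E_{ik}/n_i)\big]=n_i\big[f(\ell_k)-f(\hat v_{ik}-p_{ik})\big].\tag{5}$$

If $\theta_t^\star\in\mathcal B$, the *true hypothesis* is $\theta=\theta_t^\star$, $\ell=\bar z_t$ and $s_{jk}=v_{jk}+\langle q_{jk},\theta_t^\star-\theta_j\rangle-z_{tjk}$. It is feasible, since concavity gives $s_{jk}\ge0$ and the Lipschitz property gives $s_{jk}\le2G\|\theta_t^\star-\theta_j\|\le4r$. It satisfies

$$e_{jk}=z_{tjk}-v_{jk},\qquad p_{ik}=p^\star_{tik},\qquad \sum_k\Gamma_{mk}=m\,\mathrm{Reg}_t .\tag{6}$$

**Learning Algorithm.** One would like to follow the hypothesis with the largest gap. However, $\Gamma_{ik}$ is not concave, so this leader need not be stable. We restore concavity with penalties that are small at the true hypothesis. With $\kappa=1+6Lr/w_-$, define

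$$H_{ik}=\Big(23+\frac{\|\theta-x\|^2}{R^2}\Big)\Big(\sum_{j=2-n}^i\sqrt{n_j}\,p_{jk}^2\Big)^{2/3},$$

$$\Psi_{ik}=\Gamma_{ik}+w_-\sum_{j=1}^is_{jk}\Big(1-\frac{s_{jk}}{4r}\Big)-3L\kappa\sum_{j=2-n}^ip_{jk}^2-3Lr^{2/3}H_{ik}.$$

The product $H_{ik}$ is the main new ingredient. It is strongly curved in the errors when they are small, and in the model when they are large. The size of the errors therefore need not be known in advance.

Let $\eta=R/(G_\Theta\sqrt m)$. In the *full mode*, $\theta_{i+1}$ is the model in any hypothesis that maximizes

$$\Phi_i=\sum_k\Psi_{ik}-\frac{\|\theta-x\|^2}{2\eta},\qquad i=0,\dots,m-1.\tag{7}$$

The *light mode* starts at $\theta_1=x$ and takes gradient steps with forecast-based priorities:

$$\theta_{i+1}=\Pi_{\mathcal B}\Big(\theta_i+\eta\sum_kf'(\hat v_{i-1,k})\,q_{ik}\Big).\tag{8}$$

If $R=0$, both modes play $x$.

> **Algorithm 1: Forecast-Based Fair MTL**
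>
> **Require:** $\Theta$, $\alpha$, memory $n$, radii $R_t$, mode.
>
> 1. Pick any $\theta_0^\star\in\Theta$ and set $z_{0ik}=u_{\min}$.
> 2. For $t=1,\dots,T$ (outer loop):
>    - Set $x=\theta^\star_{t-1}$ and $R=R_t$.
>    - For $i=1,\dots,m$ (inner loop): deploy the model given by (7) or (8), receive the feedback, and update (3).
>    - Compute $\theta_t^\star$ and store its utilities $z_{tik}$.

**Complexity and Performance Analysis.** The light mode needs one weighted backpropagation and one projection per slot, as does the method of [1]. The full mode stores the round's per-user gradients and solves a concave program in $d+Ki$ variables before slot $i$. The outer loop stores one model and $Km$ scalars. All proofs are in the appendix.

**Theorem 1.** *Let $r_t=GR_t$ and $\kappa_t=1+6Lr_t/w_-$. For every utility sequence, and every round with $\|\theta_t^\star-\theta^\star_{t-1}\|\le R_t$, Algorithm 1 satisfies*

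$$\mathrm{Reg}_t\le\frac{G_\Theta R_t}{\sqrt m}+L\sum_k\mathcal E_{tk},\qquad
\mathcal E_{tk}=\begin{cases}72\,r_t^{2/3}\rho_{tk}^{4/3}+3\kappa_t\sigma_{tk}^2&\text{(full mode)},\\[1ex] \dfrac{2r_t}{m}\displaystyle\sum_{i=0}^{m-1}\Big(|p^\star_{tik}|+\frac{2r_t}{n_i}\Big)&\text{(light mode)}.\end{cases}$$

*In particular, if the fairest models have diameter at most $D^\star$, the radii $R_1=D$ and $R_t=D^\star$ for $t\ge2$ give*

$$\mathcal R_T\le\frac{G_\Theta}{\sqrt m}\Big[D^\star+\frac{D-D^\star}{T}\Big]+\frac LT\sum_{t,k}\mathcal E_{tk}.\tag{9}$$

Since $D-D^\star\le D^2/(4D^\star)$, the bracket in (9) is always smaller than the one in (1). If the benchmark's utilities are constant within each round, the full mode with $n=1$ has $\mathcal E_{tk}=0$, so the last term of (1) disappears too. The next theorem shows that the dependence on perturbations is optimal.

**Theorem 2.** *Let $\alpha>0$, $K\ge2$, $T\ge1$ and $d\ge m\ge4$. Let $\Theta$ be a ball of diameter $D$ with $GD\le\Delta$. For all $D^\star\in[0,D]$ and $\varepsilon\in[0,\Delta]$,*

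$$\inf_{\text{algorithms}}\ \sup_{(D^\star,\varepsilon)\text{-similar}}\mathbb E\,\mathcal R_T\ \asymp\ K\Big[\frac{GD^\star}{\sqrt m}+\min\big\{(GD^\star)^{2/3}\varepsilon^{4/3},\,GD^\star\varepsilon\big\}+\frac{GD}{T}\Big],$$

*with constants that depend only on $\alpha,u_{\min},u_{\max}$. The lower bound covers randomized algorithms. The upper bound holds in every dimension and for every compact convex $\Theta$ with $GD\le\Delta$. It is attained by a deterministic algorithm that knows none of $D^\star,\varepsilon,T$.*

Task similarity thus reduces the perturbation cost as well as the learning term. At $\varepsilon=\Delta$, where perturbations are unrestricted, the minimax regret is of order $KG(D^\star+D/T)$.

## IV. Performance Evaluation

We evaluate (9) analytically on four perturbation models. In this section, constants may depend on $K,\alpha,u_{\min},u_{\max}$ and $GD$.

**Severity-Limited Perturbations.** The two severities of [2], for round $t$, are

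$$\mathbb V_t=\sum_{i,k}|z_{tik}-\bar z_{tk}|,\qquad 
\mathbb W_t=\min_{\mathcal P}\sum_{I\in\mathcal P}\Big[\sum_k\Big|\sum_{i\in I}(z_{tik}-\bar z_{tk})\Big|+\frac{|I|^2}{o_I+1}\Big].$$

Here $\mathcal P$ partitions the slots into intervals, and $o_I$ is the number of slots before $I$. The restriction invoked in [1] is $\min\{\mathbb V_t,\mathbb W_t\}=o(m)$.

**Corollary 1.** *In the full mode with $n=1$, the last term of (9) is $O\big(\frac1{mT}\sum_t\min\{\mathbb V_t,\mathbb W_t\}\big)$.*

Theorem 1 therefore covers every sequence allowed by the earlier guarantees, without knowledge of the severities.

**Stochastic Jobs.** Write $\bar D=D^\star+(D-D^\star)/T$.

**Corollary 2.** *Suppose the functions $u_{t1},\dots,u_{tm}$ of each round are exchangeable, for example i.i.d. With $n=1$, the last term of (9) has expectation $O\big((\bar D/m)^{2/3}+(1+\log m)/m\big)$ in the full mode and $O(\bar D/\sqrt m)$ in the light mode, for fixed $G$.*

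In the full mode, sampling noise contributes only lower-order terms, so the leading term $G_\Theta\bar D/\sqrt m$ keeps its constant.

**Ping-Pong Perturbations.** The experiments of [1] flip labels in blocks. To model this, let $z_{tik}=\bar z_k+\gamma_{tk}(-1)^{\lceil i/b\rceil}$, where $2b$ divides $m$. The amplitudes $\gamma_{tk}$ have constant size and arbitrary signs.

Then $\mathbb V_t=\Omega(m)$ and $\mathbb W_t=\Omega(b)$. For the latter, suppose the intervals of a partition that lie inside $[1,b]$ cover $o$ slots. They contribute $\Omega(o)$, and the next interval contributes at least $(b-o)^2/(o+1)$. So the bound of [2] is no better than $m^{-1/2}+b/m$.

On the other hand, (2) holds with $\varepsilon=\Delta b/m$. For $t\ge2$, the full mode with $n=m$ gives

$$\mathrm{Reg}_t=O\big(m^{-1/2}+(b/m)^{4/3}\big).$$

The rate $m^{-1/2}$ now holds for blocks of length up to $m^{5/8}$, compared with $m^{1/2}$ before.

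**Recurring Perturbations.** Take $b=m/2$ and the same amplitudes in all rounds. Both severities are linear in $m$, so the earlier guarantees do not apply. Yet $\varepsilon=0$, and the full mode gives $\mathrm{Reg}_t\le G_\Theta D^\star/\sqrt m$ for all $t\ge2$. This holds even if the fairest model moves and the utilities of all other models are chosen adversarially.

## V. Conclusions and Future Work

The outer loop of a fair MTL system can learn when utility accrues within a round, in addition to a good initial model. This replaces stationarity by similarity across rounds and leads to a minimax rate with a $4/3$ power of the unpredictable perturbation. Two questions remain open here. Our $4/3$ guarantee requires a concave program per slot, and we do not know whether a single gradient step can match it. The matching lower bound assumes $d\ge m$, so faster rates may be possible for small models.

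## VI. Appendix

Lemmas 1–3 concern one user in one round with $R>0$, and we omit the index $k$.

**Lemma 1.** *For every hypothesis and $i\ge1$, there is $\chi\in[0,1]$ such that*

$$\Gamma_i-\Gamma_{i-1}\le\tilde w_ie_i,\qquad \tilde w_i=f'\big(\hat v_{i-1}-p_{i-1}-\chi e_i/n_{i-1}\big).$$

*Proof.* The function $g(\tau)=f(\ell)-f(\ell-\tau E_i)$ is convex and $g(0)=0$. Hence $g(\tau)/\tau$ is nondecreasing for $\tau>0$. As $n_i\ge n_{i-1}$, we get $\Gamma_i\le n_{i-1}\,g(1/n_{i-1})$, and so

$$\Gamma_i-\Gamma_{i-1}\le n_{i-1}\big[f(\ell-E_{i-1}/n_{i-1})-f(\ell-E_i/n_{i-1})\big].$$

Apply the mean value theorem and use $\ell-E_{i-1}/n_{i-1}=\hat v_{i-1}-p_{i-1}$. ∎

Next, consider a line segment of hypotheses, and let dots denote derivatives along it. Put

$$\beta=\frac{\|\dot\theta\|}{R},\qquad J^2=\sum_{j=1}^i\dot s_j^2,\qquad Y^2=\sum_{j=2-n}^i\dot p_j^2,\qquad X^2=\sum_{j=2-n}^i\sqrt{n_j}\,\dot p_j^2 .$$

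**Lemma 2.** *For all $i\ge1$ and $\lambda>0$,*

$$n_i\dot p_i^2\le6\kappa Y^2+\frac{3J^2}{\kappa}+\frac{3\sqrt2X^2}{\lambda}+12\lambda^2r^2\beta^2 .$$

*Proof.* Let $h=\min\{1/(2\kappa),\lambda/\sqrt{n_i}\}\le1/2$, and consider the integers $j$ with $0\le i-j\le hn_i$. There are at least $hn_i$ of them. Each satisfies $j\ge i-n_i+1\ge2-n$ and $n_j\ge n_i-(i-j)\ge n_i/2$. Choose one that minimizes $|\dot p_j|$. Then

$$n_i\dot p_j^2\le\frac1h\min\big\{Y^2,\sqrt{2/n_i}\,X^2\big\}\le2\kappa Y^2+\frac{\sqrt2X^2}{\lambda}.\tag{10}$$

The variable $\ell$ cancels in $p_i-p_j$. Thus $\dot p_i-\dot p_j=\sum_{l=1}^i\pi_l\dot e_l$, where $\pi_l=1/n_i-1/n_j$ for $l\le j$ and $\pi_l=1/n_i$ for $l>j$. There are at most $n_j$ coefficients of the first kind, each of magnitude at most $h/n_j$. There are at most $hn_i$ of the second kind. Therefore

$$\sum_l|\pi_l|\le2h,\qquad \sum_l\pi_l^2\le\frac{h^2}{n_j}+\frac h{n_i}\le\frac{2h}{n_i}.$$

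Since $\dot e_l=\langle q_l,\dot\theta\rangle-\dot s_l$ and $|\langle q_l,\dot\theta\rangle|\le r\beta$, Cauchy–Schwarz gives

$$|\dot p_i|\le|\dot p_j|+2hr\beta+\sqrt{2h/n_i}\,J .$$

Hence $n_i\dot p_i^2\le3n_i\dot p_j^2+12h^2n_ir^2\beta^2+6hJ^2$. Now use (10), $h^2n_i\le\lambda^2$ and $h\le1/(2\kappa)$. ∎

**Lemma 3.** *For every $i\ge0$, $\Psi_i$ is jointly concave in $(\theta,\ell,s)$.*

*Proof.* Let $\xi=(n_j^{1/4}p_j)_{j=2-n}^i$ and $a=\|\xi\|$, so that $\|\dot\xi\|=X$. Then $H_i=a^{4/3}Q$ with $Q=23+\|\theta-x\|^2/R^2$. Along a segment, wherever $a>0$,

$$|(a^{4/3})'|\le\tfrac43a^{1/3}X,\qquad (a^{4/3})''=\tfrac43a^{-2/3}\Big(X^2-\tfrac23\frac{\langle\xi,\dot\xi\rangle^2}{a^2}\Big)\ge\tfrac49a^{-2/3}X^2 .$$

Also $Q\ge23$, $|Q'|\le2\beta$ and $Q''=2\beta^2$. It follows that

$$H_i''\ge\tfrac{92}9a^{-2/3}X^2-\tfrac{16}3a^{1/3}X\beta+2a^{4/3}\beta^2\ge\tfrac{28}9a^{-2/3}X^2+a^{4/3}\beta^2,\tag{11}$$

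where the last step drops the square $(\frac83a^{-1/3}X-a^{2/3}\beta)^2$. On a segment, the affine vector $\xi$ vanishes either identically or at no more than one point. Since $H_i$ is continuously differentiable, it is convex. This settles $i=0$, where $\Gamma_0=0$.

Let $i\ge1$. By (5) and the Lipschitz property of $f'$, the function $\Gamma_i-\frac L2n_ip_i^2$ is concave. It remains to prove that

$$\Xi=3L\kappa\sum_jp_j^2+\frac{w_-}{4r}\sum_js_j^2+3Lr^{2/3}H_i-\frac L2n_ip_i^2$$

is convex. If $\xi\equiv0$ on the segment, only the convex sum over $s_j^2$ is left. Otherwise, at each point with $a>0$, apply Lemma 2 with $\lambda=\frac12(a/r)^{2/3}$:

$$Ln_i\dot p_i^2\le6L\kappa Y^2+\frac{3L}\kappa J^2+Lr^{2/3}\big(6\sqrt2\,a^{-2/3}X^2+3a^{4/3}\beta^2\big).$$

We have $3L/\kappa\le w_-/(2r)$ and $6\sqrt2<28/3$. Together with (11), this gives

$$\Xi''=6L\kappa Y^2+\frac{w_-}{2r}J^2+3Lr^{2/3}H_i''-Ln_i\dot p_i^2\ge0 .$$

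As $\Xi$ is continuously differentiable, one exceptional point does not affect its convexity. ∎

**Proof of Th. 1.** If $R=0$, the learner plays $\theta_t^\star$ and has zero regret. Assume $R>0$.

*Full mode.* Define $\Phi_m$ by (7) as well, and let $M_i$ be the maximum of $\Phi_i$ over the compact convex set of hypotheses. Then $M_0\le0$. By Lemma 3, $\Phi_i$ is a concave function minus $\|\theta-x\|^2/(2\eta)$. First-order optimality at the maximizer therefore gives, for every hypothesis and $i<m$,

$$\Phi_i\le M_i-\frac{\|\theta-\theta_{i+1}\|^2}{2\eta}.$$

Both error penalties in $\Psi_{ik}$ are nondecreasing in $i$. By Lemma 1, and because $\tilde w_{i+1,k}\ge w_-$ and $s_{i+1,k}\ge0$,

$$\Psi_{i+1,k}-\Psi_{ik}\le\tilde w_{i+1,k}e_{i+1,k}+w_-s_{i+1,k}\le\tilde w_{i+1,k}\langle q_{i+1,k},\theta-\theta_{i+1}\rangle .$$

Summing over users,

$$\Phi_{i+1}\le M_i-\frac{\|\theta-\theta_{i+1}\|^2}{2\eta}+G_\Theta\|\theta-\theta_{i+1}\|\le M_i+\frac{\eta G_\Theta^2}2 .$$

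Hence $M_m\le m\eta G_\Theta^2/2$.

Now evaluate $\Phi_m$ at the true hypothesis. The terms $s_{jk}(1-s_{jk}/(4r))$ are nonnegative. By (4), $\sum_jp_{jk}^2=m\sigma_{tk}^2$ and $H_{mk}\le24m\rho_{tk}^{4/3}$. With (6), we obtain

$$m\,\mathrm{Reg}_t\le\frac{R^2}{2\eta}+\frac{m\eta G_\Theta^2}2+mL\sum_k\big(72r^{2/3}\rho_{tk}^{4/3}+3\kappa\sigma_{tk}^2\big).$$

The first two terms sum to $G_\Theta R\sqrt m$.

*Light mode.* Let $w_{ik}=f'(\hat v_{i-1,k})$. At the true hypothesis, $|e_{ik}|\le2r$ and $e_{ik}\le\langle q_{ik},\theta_t^\star-\theta_i\rangle$. Lemma 1 and the Lipschitz property of $f'$ give

$$\Gamma_{ik}-\Gamma_{i-1,k}\le w_{ik}\langle q_{ik},\theta_t^\star-\theta_i\rangle+2Lr\Big(|p^\star_{t,i-1,k}|+\frac{2r}{n_{i-1}}\Big).$$

Projected gradient ascent with any vectors $g_i$ satisfies $\sum_i\langle g_i,\theta-\theta_i\rangle\le\|\theta-x\|^2/(2\eta)+\frac\eta2\sum_i\|g_i\|^2$ for $\theta\in\mathcal B$ [12]. Thus the inner-product terms sum to at most $G_\Theta R\sqrt m$, and (6) yields the claim.

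In both modes, averaging over $t$ gives (9). ∎

**Proof of Th. 2, upper bound.** For the rest of this theorem's proof, write $r=GD^\star$. Let

$$U=K\big[r/\sqrt m+\min\{r^{2/3}\varepsilon^{4/3},r\varepsilon\}\big].$$

Round 1 costs at most $Kw_+GD$ whatever is played. In later rounds use $n=m$. Then (2) gives $|p^\star_{tik}|\le2\varepsilon$, so $\rho_{tk}^2=\sigma_{tk}^2\le8\varepsilon^2$.

Put $\delta_t=\|\theta_t^\star-\theta_{t-1}^\star\|$. Choose $R_2=0$ and $R_t=2\max_{2\le t'<t}\delta_{t'}\le2D^\star$ for $t>2$. In rounds with $\delta_t\le R_t$, Theorem 1 and $r\le\Delta$ give

$$\mathrm{Reg}_t\le\begin{cases}O\big(K[r/\sqrt m+r^{2/3}\varepsilon^{4/3}+\varepsilon^2]\big)&\text{(full mode)},\\ O\big(K[r/\sqrt m+r\varepsilon]\big)&\text{(light mode)}.\end{cases}$$

Call the full mode *good* if $\varepsilon\le r$, and the light mode good otherwise. The good mode costs $O(U)$ in these rounds.

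In either mode, every round $t\ge2$ costs at most $Kw_+G(\delta_t+R_t)\le3Kw_+r$. Along the rounds with $\delta_t>R_t$, the value $\delta_t$ more than doubles each time. These values sum to at most $2D^\star$, so those rounds cost at most $4Kw_+r$ in total.

To select the mode, charge the observed value $\max\{\mathrm{Reg}_t,0\}$ to the mode used in round $t\ge2$. Always use the mode with the smaller total charge. The good mode accumulates $O(TU+Kr)$. The other mode had no larger charge when it was last selected, so it ends with at most $3Kw_+r$ more. Hence $\mathcal R_T\le O(U+KGD/T)$. ∎

**Proof of Th. 2, lower bound.** We may let the learner see each function $u_{ti}$ in full after its slot. On a fixed sequence, $\mathcal R_T$ is convex in the deployed models. Replacing a randomized algorithm by the deterministic one that plays $\mathbb E\theta_{ti}$ therefore cannot increase the expected regret. So we consider deterministic algorithms, against which the sequence may be built adaptively.

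Dividing $G$ and $\varepsilon$ by 6 changes only constants, so assume $GD\le\Delta/6$ and $\varepsilon\le\Delta/6$. Center $\Theta$ at the origin. Let $u_0=(u_{\min}+u_{\max})/2$ and $R=D^\star/2$, and write $\theta[j]$ for the $j$th coordinate.

Each of (a)–(c) builds a round whose unique fairest model satisfies

$$\|\theta^\star\|\le R,\qquad |Z_{ik}-iu_0|\le\varepsilon m/2 .$$

Any succession of such rounds satisfies (2). These constructions are needed only when $r>0$. Unspecified coordinates of $\theta^\star$ are zero, and a *closing slot* has utility vector $(u_0-G\|\theta-\theta^\star\|)\mathbf 1$. All utilities in (a)–(c) are concave, $G$-Lipschitz and within $\Delta/4$ of $u_0$.

*(a) The term $r/\sqrt m$.* In slot $j<m$, choose $\theta^\star[j]=\pm R/\sqrt m$ so that $\theta^\star[j]\,\theta_j[j]\le0$. Give every user the utility $u_0-G|\theta[j]-\theta^\star[j]|$. Slot $m$ is a closing slot. Then $\theta^\star$ is the unique fairest model and earns $u_0$ in every slot. The regret is at least

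$$Kw_-\frac{m-1}m\frac{GR}{\sqrt m}\ge\frac{3Kw_-r}{8\sqrt m}.$$

*(b) The term $r^{2/3}\varepsilon^{4/3}$, for $0<\varepsilon\le r$.* Let $N=\lceil(r/\varepsilon)^{2/3}\rceil$, so that $r^{2/3}\varepsilon^{4/3}\le4r^2/N^2$. If $4N>m$, this is at most $64r^2/m^2$, and (a) suffices. Otherwise let $b=\lfloor m/(4N)\rfloor\ge m/(8N)$ and $y_0=u_0\mathbf 1$. For $j=1,\dots,N$, run the following phase.

1. Take a vertex $\nu_j$ of the polytope $\{\nu\in[-1,1]^K:\langle\nabla F_\alpha(y_{j-1}),\nu\rangle=0\}$. At least $K-1$ of its coordinates are $\pm1$.
2. For $b$ slots, use the utility vector $u_0\mathbf 1+G\theta[j]\nu_j$. Let $a_j$ be the average of the learner's $j$th coordinate over these slots.
3. Choose $\theta^\star[j]=\pm R/\sqrt N$ so that $a_j\theta^\star[j]\le0$. For $b$ more slots, use the constant vector $u_0\mathbf 1-G\theta^\star[j]\nu_j$.
4. Set $y_j=y_{j-1}+\frac{bG}m(a_j-\theta^\star[j])\nu_j$.

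The remaining slots, at least $m/2$ of them, are closing slots.

By Cauchy–Schwarz, a fixed model $\theta$ gives each user an average utility of at most

$$u_0+\Big(\frac{b\sqrt N}m-\frac12\Big)G\|\theta-\theta^\star\|\le u_0-\frac G4\|\theta-\theta^\star\| .$$

The model $\theta^\star$ gives exactly $u_0$, so it is the unique fairest model. Its cumulative deviation returns to zero after each phase. Hence $|Z_{ik}-iu_0|\le bGR/\sqrt N\le mr/(8N^{3/2})\le\varepsilon m/8$.

The learner's average utility vector is coordinatewise at most $y_N$. All coordinates of all $y_j$ are within $GD/4$ of $u_0$, where $f$ is $\mu$-strongly concave. Each step $y_j-y_{j-1}$ is orthogonal to $\nabla F_\alpha(y_{j-1})$. Consequently,

$$\mathrm{Reg}_t\ge F_\alpha(y_0)-F_\alpha(y_N)\ge\frac\mu2\sum_{j=1}^N\|y_j-y_{j-1}\|^2\ge\frac{\mu(K-1)}2\Big(\frac{bGR}m\Big)^2\ge\frac{\mu(K-1)}{2048}\,r^{2/3}\varepsilon^{4/3}.$$

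*(c) The term $r\varepsilon$, for $\varepsilon\ge r$.* Use the construction in (b) with $N=1$ and $b=\lfloor m/4\rfloor$. Let $\nu=-\operatorname{sign}(\theta^\star[1])\,\nu_1$, and add $\varepsilon\nu$ to the constant vector in step 3. This shifts the utilities of all models equally, so $\theta^\star$ remains the unique best model for every user. Moreover, $|Z_{ik}-iu_0|\le b\max\{GR,\varepsilon\}\le\varepsilon m/4$.

The benchmark earns $u_0\mathbf 1+\tau_0\nu$ with $\tau_0=b\varepsilon/m$. The learner earns at most $u_0\mathbf 1+\tau_1\nu$, where

$$\tau_1=\tau_0+\frac{bG}m|a_1-\theta^\star[1]|\ge\tau_0+\frac{bGR}m .$$

The function $\psi(\tau)=F_\alpha(u_0\mathbf 1+\tau\nu)$ has $\psi'(0)=0$ and $\psi''\le-\mu(K-1)$ on $[0,\tau_1]$. Hence

$$\mathrm{Reg}_t\ge\psi(\tau_0)-\psi(\tau_1)\ge\mu(K-1)\tau_0(\tau_1-\tau_0)\ge\frac{\mu(K-1)}{128}\,r\varepsilon .$$

*(d) The term $GD/T$.* In round 1, use (c) with $D/2$ and $\Delta/6$ in place of $R$ and $\varepsilon$. This forces $\mathrm{Reg}_1\ge\mu(K-1)\Delta GD/768$. In later rounds use $u_{tik}(\theta)=z_{1ik}-G\|\theta-\theta_1^\star\|$, which stays within $\Delta/2$ of $u_0$. These rounds have nonnegative regret. All rounds share the same fairest model and benchmark utilities, so the sequence is $(0,0)$-similar.

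The minimax regret is thus at least a constant times each of the three terms in the theorem, and hence at least a constant times their sum. ∎

**Proof of Cor. 1.** Fix a user and let $S_{ti}=Z_{ti}-i\bar z_t$, so that $S_{0i}=0$. For $n=1$ and $i\ge1$,

$$p^\star_{ti}=S_{ti}/i-S_{t-1,i}/i.\tag{12}$$

By (4), it suffices to prove in each round that

$$\sum_i(S_i/i)^2=O(A),\qquad \sum_i\sqrt i\,(S_i/i)^2=O(A^{3/2}),\tag{13}$$

for both $A=\mathbb V_t$ and $A=\mathbb W_t$.

Let $g_i=\min\{\Delta,A/i\}$. Comparison with integrals gives $\sum_ig_i^2\le2\Delta A$ and $\sum_i\sqrt i\,g_i^2\le\sqrt A\sum_ig_i^{3/2}\le3\sqrt\Delta\,A^{3/2}$. For $A=\mathbb V_t$ we have $|S_i|/i\le g_i$, which proves (13).

For $A=\mathbb W_t$, take an optimal partition. For $i\in I$ we have $|S_i|/i\le g_i+\Delta h_i$, where $h_i=(i-o_I)/i\le1$. Furthermore,

$$\sum_{i\in I}h_i^2\le\frac{|I|^2}{o_I+1},\qquad \sum_{i\in I}\sqrt i\,h_i^2\le\Big(\frac{|I|^2}{o_I+1}\Big)^{3/2}.$$

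Summed over $I$, these are at most $A$ and $A^{3/2}$, respectively. This proves (13). ∎

**Proof of Cor. 2.** The fairest model does not depend on the order of the slots, so each user's $z_{t1},\dots,z_{tm}$ are exchangeable. Given their multiset, $Z_{ti}/i$ is the mean of $i$ draws without replacement. Hence $\mathbb E(S_{ti}/i)^2\le\Delta^2/(4i)$, and (12) gives $\mathbb E(p^\star_{ti})^2\le\Delta^2/i$ for $i\ge1$. Therefore

$$\mathbb E\sigma_{tk}^2\le\frac{\Delta^2(1+\log m)}m,\qquad \mathbb E\rho_{tk}^2\le\frac{2\Delta^2}m,\qquad \mathbb E\sum_{i=0}^{m-1}|p^\star_{tik}|\le3\Delta\sqrt m,$$

where the last bound also uses $|p^\star_{t0k}|\le\Delta$. Insert these in Theorem 1, together with $\sum_{i=0}^{m-1}1/n_i\le2+\log m$. Jensen's inequality and $\frac1T\sum_tr_t=G\bar D$ give both claims. ∎

## References

[1] P. Raptis, F. Aslan, and G. Iosifidis, "Equitable multi-task learning for AI-RANs," arXiv:2603.08717, 2026.

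[2] T. Si Salem, G. Iosifidis, and G. Neglia, "Enabling long-term fairness in dynamic resource allocation," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, no. 3, 2022.

[3] F. Aslan, G. Iosifidis, J. A. Ayala-Romero, A. Garcia-Saavedra, and X. Costa-Perez, "Fair resource allocation in virtualized O-RAN platforms," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 8, no. 1, 2024.

[4] S. Agrawal and N. R. Devanur, "Fast algorithms for online stochastic convex programming," in *Proc. SODA*, 2015.

[5] A. Sinha, A. Joshi, R. Bhattacharjee, C. Musco, and M. Hajiesmaili, "No-regret algorithms for fair resource allocation," in *Proc. NeurIPS*, 2023.

[6] M. Khodak, M.-F. Balcan, and A. Talwalkar, "Provable guarantees for gradient-based meta-learning," in *Proc. ICML*, 2019.

[7] M. Khodak, M.-F. Balcan, and A. Talwalkar, "Adaptive gradient-based meta-learning methods," in *Proc. NeurIPS*, 2019.

[8] G. Denevi, D. Stamos, and M. Pontil, "Online parameter-free learning of multiple low variance tasks," in *Proc. UAI*, 2020.

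[9] S. Balseiro, R. Kumar, V. Mirrokni, B. Sivan, and D. Wang, "Robust budget pacing with a single sample," in *Proc. ICML*, 2023.

[10] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, and C. Kroer, "No-regret learning under adversarial resource constraints: A spending plan is all you need!" arXiv:2506.13244, 2025.

[11] Z. Yang, R. Kumar, and C. Kroer, "Online generalized-mean welfare maximization: Achieving near-optimal regret from samples," arXiv:2602.10469, 2026.

[12] F. Orabona, "A modern introduction to online learning," arXiv:1912.13213, 2019.

[13] F. Nazarov and S. Treil, "The hunt for a Bellman function: Applications to estimates for singular integral operators and to other classical problems of harmonic analysis," *St. Petersburg Math. J.*, vol. 8, 1997.

[14] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," in *Proc. COLT*, 2018.
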